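\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{xspace}
\usepackage[ruled,vlined,linesnumbered,noend]{algorithm2e}
\usepackage{hyperref}

\DeclareMathOperator{\csmt}{csmt}
\DeclareMathOperator{\ex}{ex}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\astar}{\ensuremath{\text{A}^*}\xspace}
\newcommand{\dsstar}{\ensuremath{\text{DS}^*}\xspace}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\SetAlgorithmName{Listing}{listing}{Listings}
\SetKwInput{KwData}{In}
\SetKwInput{KwResult}{Out}
\DontPrintSemicolon

\title{Finding a Steiner Minimal Tree Remains NP-Hard\\ with a Perfect Heuristic}
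\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Dijkstra-Steiner algorithm and its extension \dsstar connect $k$ terminals
at minimum cost by an \astar-like search, guided by lower bounds on the cost of
completing a partial tree. \dsstar was designed so that tighter lower bounds can
be used. The limit of this line of improvement is the perfect heuristic, which
reports every completion cost in the input network exactly and free of charge.
For shortest paths, such a heuristic makes search unnecessary.

We show that for Steiner trees it does not. Given the perfect heuristic, and in
fact every entry of the Dreyfus-Wagner table, finding an optimal tree remains
NP-hard, even with unit costs. Under the Exponential Time Hypothesis (ETH), the
dependence on $k$ remains exponential, and so does the number of iterations of
\dsstar with any efficient deterministic tie-breaking and pruning. For
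tie-breaking by a fixed priority function and a prescribed root, we prove an
unconditional lower bound of $2^{k/2-4}$ iterations. Finally, we let the
heuristic take $q$ non-terminals as arguments instead of one. Then time
$2^{O((k/q)\log 2q)}$ suffices, up to polynomial factors. Under ETH, this
exponent is optimal up to the logarithm for every nondecreasing, efficiently
computable $q=o(k/\log k)$.
\end{abstract}

\section{Introduction}

In the \emph{minimum Steiner tree problem (STP)}, we are given a graph with
positive integer edge costs and $k$ distinguished vertices, the
\emph{terminals}. The task is to output a cheapest tree that contains all
terminals, called a \emph{Steiner minimal tree (SMT)}.

STP is NP-hard~\cite{Karp}, but the dynamic program of Dreyfus and
Wagner~\cite{DW} solves it in time $3^k$ times a polynomial. Its table has one
entry for each vertex $u$ and each set $I$ of terminals, namely the cost of
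connecting $I$ and $u$. The Dijkstra-Steiner algorithm (DS) of Hougardy,
Silvanus, and Vygen~\cite{HSV} explores this table in the manner of
\astar~\cite{HNR}, and skips entries with the help of a consistent heuristic
function. Fichte, Hecher, and Schidler~\cite{FHS} extended DS to the algorithm
\dsstar, which accepts any lower bound as its heuristic. This admits bounds from
linear programming, with which their solver solves considerably more instances.
They also illustrate the ideal case: with a \emph{perfect} heuristic, their
running example takes 10 iterations instead of about
55~\cite[Section~3.2]{FHS}.

How much can be gained by making the heuristic ever more accurate? For shortest
paths, exact distances to the target lead straight to it. The usual hardness
proofs for STP do not exclude the same for Steiner trees. They show that the
optimal \emph{cost} is hard to compute, and the perfect heuristic reveals this
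cost in a single call. It also tells us, for each partial solution of \dsstar,
whether it extends to an SMT.

\medskip\noindent\textbf{Contributions.}
We show that this information does not suffice to find an SMT efficiently.
Below, $O^*$ hides factors polynomial in the input length.
\begin{enumerate}
\item If a deterministic algorithm with free access to the perfect heuristic
finds an SMT in polynomial time, then $\mathrm{P}=\mathrm{NP}$. Under the
Exponential Time Hypothesis (ETH), no such algorithm runs in time
$O^*(2^{o(k)})$. Both statements hold for unit costs (Theorem~\ref{thm:main}).
They apply to DS and \dsstar with any efficient deterministic rules for root
selection, tie-breaking, and pruning (Corollary~\ref{cor:dsstar}).
\item Suppose that ties are broken by a fixed priority function, and then in
FIFO, LIFO, or random order. Without any complexity assumption, there are an
instance and a root on which \dsstar with the perfect heuristic needs
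$2^{k/2-4}$ iterations in expectation, for every even $k\ge 8$
(Theorem~\ref{thm:static}).
\item Suppose that the heuristic reports the exact cost of connecting any set of
terminals and up to $q$ further vertices. Then an SMT can be found in time
$O^*(2^{O((k/q)\log 2q)})$ (Theorem~\ref{thm:upper}). Under ETH, time
$O^*(2^{o(k/q)})$ is impossible for every nondecreasing, efficiently computable
$q=o(k/\log k)$ (Theorem~\ref{thm:lower}).
\end{enumerate}
In all results, the heuristic refers to the network that the algorithm receives,
as it does in \dsstar. Some such restriction is necessary: if optimal costs may
be queried after deleting edges, an SMT is found by trying to delete the edges
one at a time.

The lower bounds share one construction. We arrange copies of an exact cover
instance on a cycle. Each copy has a vertex on the cycle that serves all of its
elements. An SMT leaves out one of these vertices, and has to solve that copy.
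Wrong choices in one copy can be made good by solving another copy instead, so
the perfect heuristic does not object to them. In fact, if a cover exists, we can
compute all values of the heuristic in polynomial time without knowing the cover.

\medskip\noindent\textbf{Accurate heuristics and tie-breaking.}
Helmert and R\"oger~\cite{HR} showed that \astar can need exponentially many
expansions on planning tasks if the heuristic errs by an additive constant.
Corr\^ea, Pereira, and Ritt~\cite{CPR} showed that common tie-breaking rules need
not minimize the number of expansions. Fukunaga~\cite{Fukunaga} recently proved
unbounded gaps between nine standard rules. He also showed that, for unit costs,
preferring small heuristic values is optimal once the heuristic is exact. These
works concern paths, where positive costs, a perfect heuristic, and this rule
confine the search to a single path. We are not aware of an earlier lower bound
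for Steiner tree search that allows both a perfect heuristic and arbitrary
efficient tie-breaking.

\medskip\noindent\textbf{Help from related instances.}
The closest work in technique is by Burjons et al.~\cite{BFHKW}. They prove, for
example, that finding an optimal coloring stays NP-hard if optimal colorings of
all subgraphs with one vertex deleted are given. Following Papadimitriou and
Wolfe~\cite{PW}, they build easy solutions for all neighboring instances into the
reduction. Our vertices $z_{i,t}$ below use the same idea. Related hardness
results are known for the reoptimization of Steiner trees~\cite{BHS}. Our oracle
returns costs rather than solutions, but it does so for exponentially many
instances. These include every subproblem of the dynamic program, and the cycle
is what lets us answer them.

\section{Preliminaries}

\noindent\textbf{Networks and Steiner Trees.}
We use the notation of~\cite{FHS} where possible. An instance $(N,R)$ of STP
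consists of a connected undirected network $N=(V,E,\sigma)$ with positive integer
costs and a set $R\subseteq V$ of terminals. Let $n=|V|$ and $k=|R|\ge2$. The
cost of a subgraph $T$ is denoted by $\sigma(T)$. For $W\subseteq V$, an
\emph{SMT for $W$} is a cheapest connected subgraph that contains $W$. It is a
tree, and we denote its cost by $\csmt(W)$. We write $\OPT=\csmt(R)$ and
\[
  l^*(u,I)=\csmt(I\cup\{u\})\qquad\text{for } u\in V,\ I\subseteq R .
\]
An SMT for $W$ can be computed in time $O^*(3^{|W|})$~\cite{DW}. Algorithms are
deterministic unless stated otherwise.

\medskip\noindent\textbf{The \dsstar algorithm.}
Fix a root $r\in R$ and let $R'=R\setminus\{r\}$. \dsstar~\cite{FHS} works on
\emph{tuples} $(u,I)$ with $u\in V$ and $\emptyset\ne I\subseteq R'$. Each tuple
has a tentative cost $l(u,I)$. At the start, the \emph{initial} tuples
$(u,\{u\})$ with $u\in R'$ have cost $0$ and form the queue, and all other costs
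are infinite. Given a heuristic $h^*\le l^*$, each iteration removes from the
queue a tuple $(u,I)$ of minimum \emph{key} $l(u,I)+h^*(u,R\setminus I)$ and
\emph{expands} it in two ways.
\begin{itemize}
\item \emph{Propagation:} for each edge $\{u,v\}$, the cost
$l(u,I)+\sigma(\{u,v\})$ is offered to $(v,I)$.
\item \emph{Combination:} for each expanded tuple $(u,J)$ with
$I\cap J=\emptyset$, the cost $l(u,I)+l(u,J)$ is offered to $(u,I\cup J)$.
\end{itemize}
If an offer lowers the cost of a tuple, that tuple enters the queue, unless a
\emph{pruning} rule discards it. The algorithm stops after expanding the
\emph{goal} $(r,R')$ and retraces its steps to obtain a tree.

A \emph{derivation} of $(u,I)$ is a way of obtaining $(u,I)$ from initial tuples
by these two operations. Its cost is the total cost of its propagation edges,
counted with multiplicity. Induction on the derivation gives two facts.
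\begin{itemize}
\item[(D1)] The edges of a derivation of $(u,I)$ connect $I\cup\{u\}$.
\item[(D2)] If a derivation of the goal contains a derivation of $(u,I)$, then
its remaining edges connect $(R\setminus I)\cup\{u\}$.
\end{itemize}

\medskip\noindent\textbf{Exact Covers.}
A \emph{cover system} $(P,\cA,\cB)$ consists of a finite set $P$ and two disjoint
families of nonempty subsets of $P$ with $\bigcup\cA\ne P$ and $\bigcup\cB\ne P$.
We write $m=|P|$. An \emph{exact cover} is a partition of $P$ into members of
$\cA\cup\cB$. The system is \emph{bounded} if all its sets have size at most~$4$,
and each of the two families splits into \emph{blocks} of at most $7$ sets such
that sets from different blocks of the same family are disjoint.

\begin{example}\label{ex:system}
Our running example is $P=\{1,2,3\}$, $\cA=\{\{1\},\{2\}\}$, and
$\cB=\{\{2,3\}\}$. Its only exact cover consists of $\{1\}$ and $\{2,3\}$.
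\end{example}

ETH states that, for some $\delta_0>0$, 3-SAT with $\nu$ variables cannot be
decided in time $O(2^{\delta_0\nu})$. By the Sparsification Lemma~\cite{IPZ}, we
may equivalently let $\nu$ be the number of variables plus the number of clauses.

\begin{proposition}\label{prop:cover}
It is NP-hard to decide whether a bounded cover system has an exact cover. Under
ETH, there is a rational $\delta>0$ such that this cannot be decided in time
$O(2^{\delta m})$.
\end{proposition}
\begin{proof}
Take a formula with at most three literals per clause. We may assume that each
variable occurs between one and three times. For this, a more frequent variable
is replaced by one copy per occurrence, and the copies are linked by a cycle of
implications~\cite{Tovey}. The size grows by a constant factor.

Let $P$ consist of the variables, the clauses, and the occurrences of literals.
For each variable $x$ and each truth value, $\cA$ contains the set consisting of
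$x$ and the occurrences that this value of $x$ makes false. For each clause $C$
and each nonempty set $L$ of occurrences in $C$, the family $\cB$ contains
$\{C\}\cup L$. This system is bounded, with one block per variable or clause, and
$m$ is linear in the size of the formula. An exact cover selects one value per
variable and leaves exactly the true occurrences to $\cB$. It therefore exists if
and only if some assignment gives every clause a true occurrence.
\end{proof}

\section{Searching with a Perfect Heuristic}

In this section, we first describe how \dsstar behaves with a perfect heuristic.
We then construct our networks, show how to evaluate their perfect heuristic, and
derive the lower bounds.

\subsection{The perfect heuristic}

\begin{definition}
For an integer $q\ge1$, the \emph{$q$-oracle} of an instance $(N,R)$ returns
$\csmt(W)$ in one step for every $W\subseteq V$ with $|W\setminus R|\le q$. The
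\emph{perfect heuristic} is $h^*=l^*$. Access to the perfect heuristic means
access to the $1$-oracle.
\end{definition}

\noindent
The $1$-oracle offers more than \dsstar asks for, since the queried sets need not
contain the root. For every tuple we have $l^*(u,I)+l^*(u,R\setminus I)\ge\OPT$.
We call the tuple \emph{tight} if equality holds. A pruning rule is \emph{safe}
if it never discards a tuple whose key under the perfect heuristic is $\OPT$. The
pruning in~\cite{HSV,FHS} is safe, as it only discards partial solutions that
extend to no SMT.

\begin{proposition}\label{prop:plateau}
With the perfect heuristic and safe pruning, \dsstar only expands tuples of key
$\OPT$. These are tight and satisfy $l=l^*$, so none is expanded twice. Given an
SMT, ties can be broken so that fewer than $3n$ iterations are performed.
\end{proposition}
\begin{proof}
Processing an SMT from its leaves towards $r$ gives a derivation of the goal of
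cost $\OPT$. It has $k-1$ initial tuples, $k-2$ combinations, and at most $n-1$
propagations. By (D1) and (D2), each of its tuples is tight and is derived at
cost $l^*$.

Assume that all expansions so far had key $\OPT$, and that the goal is not yet
expanded. Then the derivation has an unexpanded tuple whose immediate
predecessors, if any, are expanded. This tuple has received the cost $l^*$ and is
in the queue with key $\OPT$. No key is smaller, so the first claim follows by
induction. Always selecting such a tuple proves the last claim.
\end{proof}

\noindent
Since nothing is expanded twice, DS and \dsstar coincide here. If the SMT is
unique, the perfect heuristic also makes STP easy: the vertices of the SMT are
those with $l^*(u,R)=\OPT$, and a minimum spanning tree computation yields its
edges. Hard instances must therefore have several SMTs.

\subsection{The ring network}

Let $(P,\cA,\cB)$ be a cover system, let $\Delta\ge3$ bound the sizes of its
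sets, and let $M=2\Delta+5$. For bounded systems we take $\Delta=4$, so that
$M=13$.

\begin{definition}\label{def:ring}
For $s\ge2$, the \emph{ring network} has \emph{segments} $i=0,\dots,s-1$, with
indices taken modulo $s$. Segment $i$ consists of the following vertices.
\begin{itemize}
\item \emph{Cycle vertices} $c_i,a_i,y_i,b_i$. They lie on a path
$c_i\,a_i\,y_i\,b_i\,c_{i+1}$ with edge costs $1,2,2,1$.
\item A \emph{set vertex} $o_{i,X}$ for each $X\in\cA\cup\cB$. It is joined at
cost $|X|$ to $a_i$ if $X\in\cA$, and to $b_i$ if $X\in\cB$.
\item A vertex $z_{i,t}$ for each $t\in P$, joined to $c_i$ at cost $2$.
\item An \emph{element vertex} $p_i$ for each $p\in P$. It is joined at cost $M$
to every $o_{i,X}$ with $p\in X$, and at cost $M+1$ to $y_i$ and to every
$z_{i,t}$ with $t\ne p$.
\end{itemize}
The terminals are the vertices $c_i$ and the element vertices, so $k=s(m+1)$. For
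$X\subseteq P$, we write $X_i=\{p_i\mid p\in X\}$.
\end{definition}

\begin{figure}[t]
\centering
\begin{tikzpicture}[v/.style={circle,draw,minimum size=27pt,inner sep=0pt},
  t/.style={rectangle,draw,minimum size=24pt,inner sep=2pt},
  w/.style={fill=white,inner sep=2pt,font=\footnotesize}]
\node[t] (c) at (0,0) {$c_i$};
\node[v] (a) at (2.6,0) {$a_i$};
\node[v] (y) at (5.2,0) {$y_i$};
\node[v] (b) at (7.8,0) {$b_i$};
\node[t] (d) at (10.4,0) {$c_{i+1}$};
\node[v] (z) at (0,-2) {$z_{i,t}$};
\node[v] (oa) at (2.6,-2) {$o_{i,A}$};
\node[v] (ob) at (7.8,-2) {$o_{i,B}$};
\node[t] (p) at (5.2,-4) {$p_i$};
\draw[thick] (c)--node[w]{$1$}(a);
\draw[thick] (a)--node[w]{$2$}(y);
\draw[thick] (y)--node[w]{$2$}(b);
\draw[thick] (b)--node[w]{$1$}(d);
\draw[thick] (c)--node[w]{$2$}(z);
\draw[thick] (a)--node[w]{$|A|$}(oa);
\draw[thick] (b)--node[w]{$|B|$}(ob);
\draw[dashed] (oa)--node[w]{$M$}(p);
\draw[dashed] (ob)--node[w]{$M$}(p);
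\draw[dashed] (y)--node[w]{$M+1$}(p);
\draw[dashed] (z) to[bend right=18] node[w]{$M+1$} (p);
\end{tikzpicture}
\caption{Part of segment $i$, for $p\in A\in\cA$, $p\in B\in\cB$, and $t\ne p$.
Squares are terminals. Solid edges belong to the core.}
\label{fig:segment}
\end{figure}

\noindent
Figure~\ref{fig:segment} shows a segment. The \emph{core} $H$ is the network
without its element vertices. It is a cycle of cost $6s$ with leaves attached.

Fix $W\subseteq V$ with $|W|\ge2$, and let $J$ be the set of element vertices in
$W$. A \emph{$W$-skeleton} is a subtree $S$ of $H$ that contains $W\setminus J$
and a neighbor of every vertex in $J$. Its \emph{reduced cost} $\rho(S)$ is
$\sigma(S)$ minus the number of vertices in $J$ that are adjacent to a set vertex
of $S$.

\begin{lemma}\label{lem:skeleton}
We have $\csmt(W)=(M+1)|J|+\min_S\rho(S)$, where $S$ ranges over the
$W$-skeletons. In every SMT for $W$, the element vertices are leaves, and
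deleting them gives a $W$-skeleton of minimum reduced cost.
\end{lemma}
\begin{proof}
Attaching each vertex of $J$ to a skeleton $S$ by a cheapest edge gives a tree of
cost $(M+1)|J|+\rho(S)$.

Conversely, suppose that an element vertex $p_i$ has two neighbors $u,v$ in an
SMT for $W$. In $H$, each of them is within distance $\Delta$ of $a_i$ or $b_i$.
So $H$ contains a path from $u$ to $v$ of cost at most $2\Delta+4<M$. Replacing
the edge $\{p_i,u\}$ by this path gives a cheaper connected subgraph that
contains $W$, which is impossible. Hence all element vertices of the SMT are
leaves, and therefore belong to $J$. They are pairwise nonadjacent, so deleting
them leaves a $W$-skeleton $S$. The SMT costs at least $(M+1)|J|+\rho(S)$.
\end{proof}

\noindent
A skeleton is either a single leaf of $H$, or it consists of a subpath $K$ of the
cycle, called its \emph{arc}, and a set $Y$ of leaves of $H$ attached to $K$. An
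arc may be a single vertex. Define the \emph{excess} $\ex(Y)$ as the cost of the
core edges at $Y$, minus the number of vertices in $J$ that are adjacent to a set
vertex in $Y$. Then
\[
  \rho(S)=\sigma(K)+\ex(Y).
\]
The excess is additive over the segments, and $\ex(\emptyset)=0$. It is also
\emph{monotone}: adding $z_{i,t}$ to $Y$ raises it by $2$, and adding $o_{i,X}$
costs $|X|$ and saves at most $|X|$. We denote by $K_i$ the arc obtained from the
cycle by deleting $y_i$. Its cost is $6s-4$.

\begin{lemma}\label{lem:decode}
Suppose that the cover system has an exact cover. Then $\OPT=(M+1)sm+6s-4$.
Moreover, every SMT $T$ for $R$ has a segment $i$ such that $T$ contains neither
$y_i$ nor any $z_{i,t}$, and the sets $X$ with $o_{i,X}\in T$ form an exact
cover.
\end{lemma}
\begin{proof}
The arc $K_0$ and the set vertices of an exact cover in segment $0$ form an
$R$-skeleton of reduced cost $6s-4$. Here the element vertices of each segment
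$i\ne0$ are adjacent to $y_i$.

Now let $S$ be any $R$-skeleton. Its arc contains all vertices $c_j$, so it
contains all but one of the $s$ paths $c_j\,a_j\,y_j\,b_j\,c_{j+1}$ entirely.
Let $i$ be the index of the remaining path. If $y_i\in S$, the arc spends at
least $3$ on this path, and $\rho(S)\ge6s-3$. Suppose that $y_i\notin S$, but
$z_{i,t}\in S$ for some $t$. Then $t_i$ needs another neighbor in $S$. This is
either a second vertex $z_{i,t'}$, or a set vertex, in which case the arc
contains $a_i$ or $b_i$. Again $\rho(S)\ge6(s-1)+3$.

In the remaining case, the sets $X$ with $o_{i,X}\in S$ cover $P$. Neither family
covers $P$ alone, so the arc contains both $a_i$ and $b_i$. Hence
\[
  \rho(S)\ \ge\ 6s-4+\Bigl(\sum_{o_{i,X}\in S}|X|\Bigr)-m\ \ge\ 6s-4,
\]
and equality requires these sets to partition $P$. Both claims now follow from
Lemma~\ref{lem:skeleton}.
\end{proof}

\begin{example}
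Take the system of Example~\ref{ex:system} with $\Delta=3$, $M=11$, $s=2$, and
root $c_0$. Then $\OPT=80$. The tuple $(a_0,\{1_0\})$ has cost $12$. It selects
the correct member of $\cA$ in segment~$0$, and it is tight. The tuple
$(a_0,\{1_0,2_0\})$ has cost $24$ and also selects $\{2\}$, which belongs to no
exact cover. Nevertheless, the perfect heuristic reports $56$, so this tuple is
tight as well. Its completion attaches $3_0$ to $y_0$, leaves out $y_1$, and uses
the exact cover in segment~$1$.
\end{example}

\subsection{Evaluating the heuristic without a solution}

The next lemma is the heart of the paper. A query cannot reveal anything about
the exact cover as long as its non-terminals avoid one segment.

\begin{lemma}\label{lem:eval}
There is a polynomial-time procedure that takes the ring network of a bounded
cover system and a set $W\subseteq V$, and returns a number. This number is
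$\csmt(W)$ whenever the system has an exact cover and some segment contains no
vertex of $W\setminus R$.
\end{lemma}
\begin{proof}
If $|W|\le1$, we return $0$. Otherwise, let $Y_W$ be the set of leaves of $H$
that belong to $W$, and let
\[
  \Lambda=6s-4+\ex(Y_W).
\]
Call a $W$-skeleton \emph{critical} if its arc is one of $K_0,\dots,K_{s-1}$. Let
$\mu$ be the minimum reduced cost of a non-critical $W$-skeleton, or $\infty$ if
there is none. We return
\begin{equation}\label{eq:value}
  (M+1)|J|+\min\{\mu,\Lambda\}.
\end{equation}

\smallskip\noindent\emph{Correctness.}
Every critical skeleton contains $Y_W$, so by monotonicity its reduced cost is at
least $\Lambda$. By Lemma~\ref{lem:skeleton}, it remains to find some
$W$-skeleton of reduced cost $\Lambda$. Let $j$ be a segment without a vertex of
$W\setminus R$. Then $W$ contains none of $a_j,y_j,b_j$, and $Y_W$ has no vertex
in segment $j$.

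\emph{Case 1: $P_j\subseteq J$.} Take the arc $K_j$, the leaves $Y_W$, and the
set vertices of an exact cover in segment $j$. These set vertices have
excess~$0$.

\emph{Case 2: $t_j\notin J$ for some $t\in P$.} Take the arc obtained from the
cycle by deleting $a_j$, $y_j$, and $b_j$, which costs $6s-6$. Add the leaves
$Y_W$ and the leaf $z_{j,t}$, which has excess~$2$.

In both cases we obtain a subtree of $H$ of reduced cost $\Lambda$ that contains
$W\setminus J$. The leaves added in segment $j$ provide a neighbor for every
vertex of $J\cap P_j$. For $i\ne j$, the vertex $y_i$ does the same for
$J\cap P_i$. So this subtree is a $W$-skeleton.

\smallskip\noindent\emph{Running time.}
Only $\mu$ needs attention. Skeletons that consist of a single leaf are checked
directly. Next, we go through the $O(s^2)$ arcs $K\notin\{K_0,\dots,K_{s-1}\}$
that contain the cycle vertices of $W$ and the core neighbors of $Y_W$. For fixed
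$K$, the leaves to be added to $Y_W$ can be optimized separately in each
segment~$i$.

If $y_i\in K$, then every vertex of $P_i$ already has a neighbor, and by
monotonicity it is optimal to add nothing. If $y_i\notin K$, then $K$ contains at
most one of $a_i$ and $b_i$, because the only arc that contains both and avoids
$y_i$ is $K_i$. So the available set vertices come from at most one of the two
families. Any two vertices $z_{i,t}$ together provide a neighbor for all of
$P_i$. It therefore suffices to try all ways of adding at most two of them, or
none if $c_i\notin K$. For each such choice, the vertices of $J\cap P_i$ that are
adjacent to no chosen $z_{i,t}$ must be adjacent to a set vertex. We discard the
choice if one of them lies in no available set. Otherwise, both this requirement
and the excess decompose over the blocks of the family, since different blocks
involve disjoint elements. We try the at most $2^7$ selections in each block.

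This computes $\mu$ in polynomial time, whether or not an exact cover exists.
\end{proof}

\noindent
The \emph{subdivision} of a network replaces each edge of cost $w$ by a path of
$w$ edges of cost $1$. Its SMTs for $R$ are the subdivided SMTs of the original
network. The new vertices allow new queries, which we have to answer as
well.\footnote{Statements marked with $\star$ are proved in full in the
appendix.}

\begin{lemma}[$\star$]\label{lem:unit}
There is a polynomial-time procedure that takes the subdivided ring network of a
bounded cover system, a vertex $w$, and a set $I\subseteq R$, and that returns
$l^*(w,I)$ whenever the system has an exact cover.
\end{lemma}

\subsection{Lower bounds for \dsstar}

\begin{theorem}[main result]\label{thm:main}
Consider algorithms that find an SMT of every instance with unit costs, given
access to its perfect heuristic. If such an algorithm runs in polynomial time,
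then $\mathrm{P}=\mathrm{NP}$. Under ETH, there is a constant $\gamma>0$ such
that no such algorithm runs in time $O^*(2^{\gamma k})$.
\end{theorem}
\begin{proof}
Given a bounded cover system, we build its subdivided ring network with $s=2$. It
has $k=2m+2$ terminals and size polynomial in $m$. We run the algorithm on it,
answer all queries by the procedure of Lemma~\ref{lem:unit}, and stop the
algorithm if it exceeds its time bound. We accept if it outputs a tree whose set
vertices in some segment form an exact cover.

If no exact cover exists, we reject. Otherwise, all our answers are correct, so
the algorithm outputs an SMT in time, and we accept by Lemma~\ref{lem:decode}.
The simulation uses no oracle and has polynomial overhead. A polynomial time
bound thus gives $\mathrm{P}=\mathrm{NP}$ by Proposition~\ref{prop:cover}. For
$\gamma=\delta/3$, a time bound $O^*(2^{\gamma k})$ gives the running time
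$2^{2\delta m/3}m^{O(1)}$, which the same proposition excludes under ETH.
\end{proof}

\noindent
Call a deterministic rule for root selection, tie-breaking, or pruning
\emph{efficient} if each of its decisions takes time polynomial in the input
length and in the number of iterations so far. Such a rule may inspect the whole
network and the whole search history, and it may query the heuristic anywhere.

\begin{corollary}\label{cor:dsstar}
Consider \dsstar with the perfect heuristic and with efficient rules for root
selection, tie-breaking, and safe pruning. Some choice of rules guarantees
polynomially many iterations if and only if $\mathrm{P}=\mathrm{NP}$. Under ETH,
no choice guarantees $O^*(2^{o(k)})$ iterations, even for unit costs.
\end{corollary}
\begin{proof}
If only finite tentative costs are stored, then $\tau$ iterations take time
polynomial in $\tau$ and the input length. So the lower bounds follow from
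Theorem~\ref{thm:main}. If $\mathrm{P}=\mathrm{NP}$, an efficient rule can
compute an SMT and break ties as in Proposition~\ref{prop:plateau}.
\end{proof}

\noindent
Thus a complexity assumption cannot be avoided if all efficient rules are
allowed. For the usual kind of tie-breaking, it can.

\begin{definition}
A \emph{static rule} consists of a real-valued function $\pi$ and one of the
policies FIFO, LIFO, and uniformly random. Among the tuples of minimum key, it
considers those that minimize $\pi\bigl(u,I,l(u,I),h^*(u,R\setminus I)\bigr)$ and
selects one by the policy. FIFO and LIFO refer to the time at which the current
cost of a tuple was set. Within one iteration, and during the initialization,
costs are set according to a fixed order of all tuples.
\end{definition}

\noindent
The function $\pi$ may use the names of the vertices and need not be computable,
but it is fixed before the instance is chosen. Preferring small heuristic values,
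large sets $I$, or lexicographically small tuples are examples.

\begin{theorem}[$\star$]\label{thm:static}
For every even $k\ge8$ and every static rule, there are an instance with $k$
terminals and $3k+2$ vertices and a root such that \dsstar, with the perfect
heuristic and safe pruning, performs at least $2^{k/2-4}$ iterations in
expectation.
\end{theorem}
\begin{proof}[Proof (Idea)]
We enlarge Example~\ref{ex:system}: the family $\cA$ consists of singletons, and
$\cB$ of one hidden set. All selections of singletons give tight tuples, and the
order in which these are expanded does not depend on the hidden set. The search
cannot end before it has tried the complement of that set.
\end{proof}

\section{Heuristics with Several Non-Terminals}

A tuple describes one partial tree with one attachment vertex. One may hope to
escape Theorem~\ref{thm:main} by growing several partial trees and letting the
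heuristic judge them together. The ideal heuristic for $q$ attachment vertices is
the $q$-oracle. In this section, we determine how much it helps, up to a
logarithmic factor in the exponent.

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
Let $q(k)\ge1$ be a nondecreasing integer function that is computable in time
polynomial in $k$. Consider algorithms that find an SMT of every instance with
costs at most $14$, given its $q(k)$-oracle.
\begin{enumerate}
\item If $q(k)=O(k^{1-\varepsilon})$ for some $\varepsilon>0$ and such an
algorithm runs in polynomial time, then $\mathrm{P}=\mathrm{NP}$.
\item Under ETH, there is a constant $\gamma>0$, independent of $q$, such that
for $q(k)=o(k/\log k)$ no such algorithm runs in time $O^*(2^{\gamma k/q(k)})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given a bounded cover system with $m$ elements, let $k$ be the least positive
integer with $k\ge(q(k)+1)(m+1)$. It exists because $q(k)=o(k)$. By minimality
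and monotonicity,
\[
  k-1<(q(k-1)+1)(m+1)\le(q(k)+1)(m+1),
\]
so $k=(q(k)+1)(m+1)$. Hence the ring network with $s=q(k)+1$ segments has exactly
$k$ terminals. Its size is polynomial in $k$, and its costs are at most $M+1=14$.
The non-terminals of a query to the $q(k)$-oracle always avoid some segment. We
can therefore simulate the algorithm as in the proof of Theorem~\ref{thm:main},
now using Lemma~\ref{lem:eval}. This decides whether an exact cover exists, with
overhead polynomial in $k$.

Note that $m+1\le k/q(k)\le2(m+1)$. In the first case, this gives $k=m^{O(1)}$,
and the simulation takes polynomial time. In the second case, it gives
$\log k=o(m)$, and the simulation takes time $2^{2\gamma m+o(m)}$. Both claims
follow from Proposition~\ref{prop:cover}, with $\gamma=\delta/3$.
\end{proof}

\subsection{Upper bound}

Listing~\ref{alg:peel} cuts small subtrees off an unknown SMT and remembers their
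attachment vertices. Splitting an SMT into small pieces at a few additional
terminals is an idea of Fuchs et al.~\cite{FKMRRW}. The oracle lets us commit to
the pieces one at a time.

\begin{algorithm}[t]
\KwData{An instance $(N,R)$ and its $q$-oracle, where $1\le q\le k$}
\KwResult{The edges of an SMT}
$d\gets\lceil k/q\rceil+1$;\quad $W\gets R$;\quad $F\gets\emptyset$\;
\While{$|W|>2d$}{
  find $X\subseteq W$ and $v\in V$ with $d\le|X|\le2d$ and
  $\csmt(X\cup\{v\})+\csmt((W\setminus X)\cup\{v\})\le\csmt(W)$\label{line:find}\;
  add the edges of an SMT for $X\cup\{v\}$ to $F$\;
  $W\gets(W\setminus X)\cup\{v\}$\;
}
\Return{$F$ together with the edges of an SMT for $W$}\;
\caption{Finding an SMT with the $q$-oracle}\label{alg:peel}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For $1\le q\le k$, an SMT can be found with the $q$-oracle in time
$O^*(2^{O((k/q)\log 2q)})$. In particular, polynomial time suffices if
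$q=\Omega(k)$.
\end{theorem}
\begin{proof}
We first show that Line~\ref{line:find} always succeeds. Root an SMT for $W$
anywhere, and let $v$ be a lowest vertex whose subtree contains at least $d$
vertices of $W$. The subtree of each child of $v$ contains fewer than $d$ of
them. Start with $v$, and add these subtrees one at a time until at least $d$
vertices of $W$ are collected. Let $X$ be the set of these vertices, so that
$d\le|X|\le2d$. The collected edges connect $X\cup\{v\}$, and the other edges of
the SMT connect $(W\setminus X)\cup\{v\}$.

The loop maintains that $\sigma(F)+\csmt(W)\le\OPT$, and that $F$ connects every
terminal to a vertex of $W$. So the output connects $R$ at cost at most $\OPT$
and is an SMT.

Each round decreases $|W|$ by at least $d-1\ge k/q$, so there are at most $q$
rounds. Each round adds at most one non-terminal to $W$. The queries of round $j$
therefore contain at most $j\le q$ non-terminals and can be put to the oracle.
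The loop is only entered if $2d<k$, and then there are at most
$(ek/2d)^{2d}\le(eq/2)^{2d}$ candidates for $X$. Every SMT that we compute is for
at most $2d+1$ vertices and takes time $O^*(3^{2d})$. Since $d\le3k/q$, the bound
follows.
\end{proof}

\section{Conclusion and Future Work}

Tighter lower bounds make \dsstar much faster in practice~\cite{FHS}. We showed
that, under ETH, accuracy alone cannot remove the exponential worst case. There
are networks in which every entry of the Dreyfus-Wagner table can be computed in
polynomial time, while retracing an SMT from these entries is NP-hard. Under ETH,
letting the heuristic judge $q$ partial trees together divides the exponent by
roughly $q$ and no more.

Two questions remain. The first is whether the factor $\log 2q$ between
Theorems~\ref{thm:lower} and~\ref{thm:upper} can be removed, and in particular
whether $q=k/\log k$ suffices for polynomial time. The second concerns
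preprocessing. Our bounds do not cover a solver that first reduces the network
and then obtains a perfect heuristic for the reduced network. It would be
interesting to have hard instances to which no standard reduction test applies.

\appendix

\section{Details about Unit Costs}

\begin{proof}[Proof of Lemma~\ref{lem:unit}]
Let $N$ be the ring network before subdivision. If $I=\emptyset$, we return $0$.
If $w$ is a vertex of $N$, then subdivision does not change $l^*(w,I)$, and
Lemma~\ref{lem:eval} applies because $s\ge2$.

So let $I\ne\emptyset$, and let $w$ be an inner vertex of the path that replaces
the edge $e=\{u,v\}$. Let $d_u$ and $d_v$ be the distances from $w$ to $u$ and
$v$ along this path. Let $g(e,I)$ be the minimum cost of a connected subgraph of
$N$ that contains $I$ and the edge $e$. This minimum is attained by a tree. We
claim that
\[
  l^*(w,I)=\min\{\,l^*(u,I)+d_u,\ \ l^*(v,I)+d_v,\ \ g(e,I)\,\}.
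\]
Each of the three terms is an upper bound on $l^*(w,I)$. Conversely, all leaves
of an SMT for $I\cup\{w\}$ lie in $I\cup\{w\}$. So it uses every subdivided edge
other than $e$ entirely or not at all. If $w$ is a leaf, the SMT consists of the
path from $w$ to one end of $e$ and a tree that connects this end with $I$.
Otherwise it uses all of $e$. This proves the claim, and it remains to compute
$g(e,I)$.

\emph{Case 1: $e=\{p_i,u\}$ for an element vertex $p_i$.}
In a cheapest tree that contains $I$ and $e$, the vertex $p_i$ is a leaf. Indeed,
a second edge $\{p_i,u'\}$ could be replaced by a cheaper path from $u$ to $u'$
in $H$, as in Lemma~\ref{lem:skeleton}. Hence
$g(e,I)=\sigma(e)+l^*(u,I\setminus\{p_i\})$, which we compute by
Lemma~\ref{lem:eval}.

\emph{Case 2: $e$ is an edge of $H$.}
Let $W=I\cup\{u,v\}$. The exchange in the proof of Lemma~\ref{lem:skeleton} never
deletes an edge of $H$. So $g(e,I)$ equals $(M+1)|J|$ plus the minimum reduced
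cost of a $W$-skeleton that contains $e$. If $e$ ends in a leaf of $H$, then
every $W$-skeleton contains $e$, and $g(e,I)=\csmt(W)$. The non-terminals of $W$
lie in a single segment, so Lemma~\ref{lem:eval} applies.

Otherwise, $e$ lies on a path $c_i\,a_i\,y_i\,b_i\,c_{i+1}$. We then
evaluate~\eqref{eq:value}, but compute $\mu$ only over arcs that contain $e$.
Critical skeletons still have reduced cost at least $\Lambda$. For a segment
$j\ne i$, the skeleton of reduced cost $\Lambda$ from the proof of
Lemma~\ref{lem:eval} contains $e$. So the result is $g(e,I)$.
\end{proof}

\section{Lower Bound Proof for Static Rules}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
Let $m=k/2-1\ge3$ and $P=\{1,\dots,m\}$. For each of the $2^{m-2}$ sets
$B\subseteq P$ with $m\in B$ and $1\notin B$, consider the cover system with
\[
  \cA=\{\{1\},\dots,\{m-1\}\},\qquad \cB=\{B\}.
\]
Its only exact cover consists of $B$ and the singletons in $P\setminus B$. We
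take its ring network with $s=2$ and $\Delta=m$, and the root $c_0$. This network
has $2m+2=k$ terminals and $6m+8=3k+2$ vertices. By Lemma~\ref{lem:decode},
$\OPT$ does not depend on $B$.

Let $\cS$ be the set of all tuples
\[
  (p_i,\{p_i\}),\qquad (o_{i,\{p\}},\{p_i\}),\qquad (a_i,X_i),
\]
where $i\in\{0,1\}$, $1\le p<m$, and $\emptyset\ne X\subseteq\{1,\dots,m-1\}$. We
proceed in four steps.

\smallskip\noindent\emph{Step 1: The tuples in $\cS$ are tight, with values that
do not depend on $B$.}
By Lemma~\ref{lem:skeleton}, an SMT for $X_i\cup\{a_i\}$ costs $(M+1)|X|$ plus
the minimum reduced cost of a skeleton. Reduced cost $0$ is attained only by the
arc $\{a_i\}$ with the leaves $o_{i,\{p\}}$ for $p\in X$, and nothing smaller is
possible. So this SMT is unique. It is the tree $T_{i,X}$ formed by the paths
$a_i\,o_{i,\{p\}}\,p_i$ for $p\in X$. The three kinds of tuples thus have
$l^*$-values $0$, $M$, and $(M+1)|X|$.

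Now take the arc $K_{1-i}$, the set vertices of the exact cover in segment $1-i$,
and the leaves $o_{i,\{p\}}$ for $p\in X$. This is an $R$-skeleton of minimum
reduced cost. It yields an SMT in which $T_{i,X}$ meets the rest of the tree only
in $a_i$. Splitting this SMT at $a_i$, at $o_{i,\{p\}}$, or at $p_i$ shows that
all tuples in $\cS$ are tight. Their heuristic values are therefore $\OPT-l^*$.

\smallskip\noindent\emph{Step 2: Tuples in $\cS$ receive the cost $l^*$ only from
tuples in $\cS$.}
The tuples $(p_i,\{p_i\})$ are initial. Since every edge at $p_i$ costs at least
$M$, the tuple $(o_{i,\{p\}},\{p_i\})$ is offered the cost $M$ only by
$(p_i,\{p_i\})$. Every combination that yields $(a_i,X_i)$ uses two tuples of
$\cS$, and by Proposition~\ref{prop:plateau} it offers $(M+1)|X|$. Finally,
suppose that a propagation from $(v,X_i)$ offers this cost to $(a_i,X_i)$. Then
an SMT for $X_i\cup\{v\}$ avoids the edge $\{v,a_i\}$ and forms $T_{i,X}$
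together with it. This happens exactly if $X=\{p\}$ and $v=o_{i,\{p\}}$ for some
$p$.

\smallskip\noindent\emph{Step 3: The order of expansions within $\cS$ does not
depend on $B$.}
Call a tuple \emph{eligible} if it is in the queue with key $\OPT$. By
Proposition~\ref{prop:plateau}, only eligible tuples are expanded. By Steps~1
and~2 and the safety of pruning, the sequence of earlier expansions within $\cS$
determines which tuples of $\cS$ are eligible, their values of $\pi$, and the
order in which their current costs were set. For FIFO and LIFO, it therefore
determines the next tuple of $\cS$ to be expanded.

The random policy can be implemented in two stages. We first decide, with the
appropriate probability, whether the selected tuple lies in $\cS$. If so, we
choose uniformly among the eligible tuples of $\cS$ that minimize $\pi$, using
the next number from a separate random sequence $\omega$. Once $\omega$ is fixed,
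the next tuple of $\cS$ is again determined.

Hence, for fixed $\omega$, the expansions within $\cS$ form a prefix of an
enumeration of $\cS$ that is the same for all $B$. It is the enumeration obtained
by running the rule on $\cS$ alone.

\smallskip\noindent\emph{Step 4: Before it stops, \dsstar expands
$(a_i,(P\setminus B)_i)$ for some $i$.}
Retracing the final run gives a derivation of the goal of cost $\OPT$ that
consists of expanded tuples. By (D1), its edges form an SMT $T$, and each of them
is used exactly once. Let $i$ be the segment given by Lemma~\ref{lem:decode}.
Element vertices are leaves of $T$, so deleting the edge $\{a_i,c_i\}$ separates
the tree $T_{i,P\setminus B}$ from the root. Consider the tuple $(u,I)$ that is
propagated along this edge, and let $v$ be the other end. By (D1) and (D2), the
other edges of $T$ connect $I$ with $u$ and $R\setminus I$ with $v$. Since
$r\notin I$, we obtain $u=a_i$ and $I=(P\setminus B)_i$.

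\smallskip
By Steps~3 and~4, the number of iterations is at least the first position in the
enumeration that holds $(a_0,(P\setminus B)_0)$ or $(a_1,(P\setminus B)_1)$.
These positions are distinct for the $2^{m-2}$ choices of $B$, so their average
is at least $2^{m-3}$. Averaging over $\omega$ shows that, for some $B$, the
expected number of iterations is at least $2^{m-3}=2^{k/2-4}$.
\end{proof}

\end{document}
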